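\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}

\title{Optimal Penalties for Maximum-Edge Bicliques in Bipartite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The maximum-edge biclique problem has a continuous formulation in which missing edges are penalized.
Emine and Ghaddar proved that it is exact once the penalty reaches $\frac12(1+\sqrt g)$, where $g$ is the optimal number of edges.
For every $g$, we determine the least penalty that is exact on all graphs with optimal value $g$.
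It equals $\frac12(\lfloor2\sqrt g\rfloor-\sqrt g)$, except that it is $\frac k2$ for $g=k(k-1)$ and $\frac34$ for $g=3$.
We then give a combinatorial threshold that is within a factor of two of the smallest exact penalty on every graph.
On random graphs with a fixed edge probability, the smallest exact penalty converges to a constant, although $g$ grows linearly with the number of vertices.
For edge probability one half, this constant is $1$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec-intro}

A biclique is a complete bipartite subgraph, and finding one with as many edges as possible in a bipartite graph is NP-hard \cite{Peeters}.
As in \cite{EG,LPV}, we work in the bipartite complement.
Given a bipartite graph $G=(V_1\cup V_2,E)$ and sets $A\subseteq V_1$, $B\subseteq V_2$, let $E(A,B)$ be the set of edges between $A$ and $B$, and call $(A,B)$ \emph{biindependent} if this set is empty.
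The problem is then to compute
\[
g(G)=\max\{|A||B| : E(A,B)=\varnothing\},
\]
and a biindependent pair that attains this value is a \emph{maximum pair}.
We assume throughout that $g(G)\ge1$, which excludes only the complete bipartite graphs.

Gillis and Glineur \cite{GG} replaced the constraint by a penalty $\gamma\ge0$.
With $U$ the biadjacency matrix of $G$ and $J$ the all-ones matrix, their program is
\begin{equation}\label{eq-sigma}
\sigma(2\gamma)=\max\left\{y^T(J-2\gamma U)z : y\in\R^{V_1}_+,\ z\in\R^{V_2}_+,\ \|y\|=\|z\|=1\right\}.
\end{equation}
The penalty is \emph{exact} if $\sigma(2\gamma)=\sqrt{g(G)}$, and $\gamma^*(G)$ denotes the smallest exact penalty.

The sufficient penalties of \cite{GG} depend on the size of the graph.
Emine and Ghaddar \cite[Section 3]{EG} removed this dependence by proving that $\gamma^*(G)\le\frac12(1+\sqrt{g(G)})$, and we know of no better bound in the literature.
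They also gave graphs with $\gamma^*=\frac12\sqrt g$ for every square $g$, and a graph with $g=2$ on which $\frac12\sqrt g$ is not exact.
This leaves the best threshold in terms of $g$ undetermined, and they list the behavior of $\gamma^*$ on large graphs as an open question.

Our main result is the best threshold for every value of $g$.
For an integer $g\ge1$, put
\begin{equation}\label{eq-Gamma}
\Gamma(g)=
\begin{cases}
\frac k2 & \text{if $g=k(k-1)$ for an integer $k\ge2$},\\[2pt]
\frac34 & \text{if $g=3$},\\[2pt]
\frac12\left(\lfloor2\sqrt g\rfloor-\sqrt g\right) & \text{otherwise}.
\end{cases}
\end{equation}
We prove that
\[
\max\{\gamma^*(G) : g(G)=g\}=\Gamma(g).
\]
In particular, $\frac12\sqrt g$ is exact on all graphs with optimal value $g$ if and only if $g$ is not a product of two consecutive integers.
The idea is to rescale a maximizer of \eqref{eq-sigma} into a pair of fractional vertex sets whose sizes have product $\sigma^2$.
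If $\sigma$ is too large, the vertices of lowest degree in the smaller set have many common non-neighbors.
The first-order conditions then show that the resulting biindependent pair has product at least $\sigma^2$.

The same rescaling gives much smaller penalties on individual graphs.
It bounds $\gamma^*(G)$ by the penalty that makes the $0/1$ version of \eqref{eq-sigma} exact, and this bound never loses more than a factor of two.
It also yields the limit of $\gamma^*$ on random graphs.
For example, a uniformly random graph with $m$ vertices on each side has $\gamma^*=1+o(1)$, whereas the threshold of \cite{EG} is asymptotic to $\sqrt{m/8}$.

The paper contains the following results.
\begin{enumerate}
\item The threshold $\Gamma(g)$ (Theorem~\ref{thm-main}) and its optimality for every $g$ (Proposition~\ref{prp-sharp}).
\item A copositive formula of Motzkin--Straus type for $g(G)$ (Corollary~\ref{cor-ms}).
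\item A formula for $\gamma^*(G)$ up to a factor of two on every graph (Theorem~\ref{thm-two}), with best possible constants (Proposition~\ref{prp-two}).
\item The limit of $\gamma^*$ on random graphs (Theorem~\ref{thm-random}).
\end{enumerate}

\textbf{Relation to earlier work.}
The proof in \cite{EG} rests on a second-order condition along one edge, while ours uses only first-order conditions, summed over the support.
From \cite{EG} we take the setting of Section~\ref{sec-prelim} and the use of graphs with one edge for lower bounds.
Lemma~\ref{lem-pair} adapts the Collatz--Wielandt argument of Perron--Frobenius theory.
Inequality \eqref{eq-cut} is related to a bound of Nikiforov \cite[Theorem 3]{Nikiforov} on the largest singular value of a matrix in terms of its cut norm and its largest entry in absolute value.
In \eqref{eq-cut} the constant is $1$ and no absolute values occur, and exactness needs both properties.
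Largest all-ones submatrices of random matrices were studied in \cite{PS,PT}, and we claim no novelty for the estimates of Lemma~\ref{lem-random}.

\textbf{Paper outline.}
Section~\ref{sec-prelim} collects notation and basic facts, and Section~\ref{sec-main} proves the main result.
Section~\ref{sec-two} treats individual graphs and Section~\ref{sec-random} random graphs.
Open questions are in Section~\ref{sec-conclusion}, and the probabilistic estimates are in Appendix~\ref{sec-appendix}.

\section{Preliminaries}\label{sec-prelim}

\textbf{Graphs and vectors.}
We write $g$ and $\gamma^*$ without the argument $G$ when no confusion can arise.
A graph on $m_1+m_2$ vertices has $|V_1|=m_1$ and $|V_2|=m_2$, and $N(i)$ is the neighborhood of $i$ in $G$.
A nonempty set $A$ has indicator vector $\one_A$ and unit vector $e_A=\one_A/\sqrt{|A|}$.
For a vector $v$, we put $v(A)=\sum_{i\in A}v_i$ and denote its entrywise positive part by $v_+$.

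\textbf{The penalized program.}
In the proofs we use
\[
t=2\gamma,\qquad H=J-tU .
\]
The symmetric form of \eqref{eq-sigma} studied in \cite{EG} involves the matrices
\[
C=\frac12\begin{pmatrix}0&J\\J^T&0\end{pmatrix},\qquad W=\begin{pmatrix}0&U\\U^T&0\end{pmatrix}.
\]
For $u=(y,z)$ we have $u^T(C-\gamma W)u=y^THz$ and $\|y\|\|z\|\le\frac12\|u\|^2$.
As $\sigma(t)>0$, it follows that
\begin{equation}\label{eq-sym}
\max_{u\ge0,\ \|u\|=1}u^T(C-\gamma W)u=\tfrac12\sigma(2\gamma),
\end{equation}
and the maximizers on the left are those of \eqref{eq-sigma} divided by $\sqrt2$.
A symmetric matrix is \emph{copositive} if its quadratic form is nonnegative on nonnegative vectors.
The first two parts of the next lemma are in \cite[Section 3.2]{EG}.

\begin{lemma}\label{lem-basic}
\leavevmode
\begin{enumerate}
\item[(i)] A feasible point of \eqref{eq-sigma} with $y^TUz=0$ has value at most $\sqrt g$. Equality holds precisely at the points $(e_A,e_B)$ with $(A,B)$ a maximum pair.
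\item[(ii)] The function $\sigma$ is continuous, nonincreasing and at least $\sqrt g$.
\item[(iii)] If $\gamma_0$ is exact and $\gamma>\gamma_0$, then the maximizers of \eqref{eq-sigma} are precisely the points $(e_A,e_B)$ with $(A,B)$ a maximum pair.
\end{enumerate}
\end{lemma}

\begin{proof}
If $y^TUz=0$, the supports $A$ and $B$ of $y$ and $z$ are biindependent.
The value is $y(A)z(B)\le\sqrt{|A||B|}\le\sqrt g$ by the Cauchy--Schwarz inequality, and the equality case gives (i).
Part (ii) follows from (i) and the fact that $\sigma$ is a maximum of affine functions of $t$ with slopes in $[-\|U\|_2,0]$.
In (iii), a maximizer has value $\sqrt g$ at $\gamma$, and therefore value $\sqrt g+2(\gamma-\gamma_0)y^TUz$ at $\gamma_0$.
Hence $y^TUz=0$, and (i) applies.
\end{proof}

\section{The Optimal Threshold}\label{sec-main}

\subsection{Maximizers as Fractional Pairs}\label{sec-fractional}

Fix $t>0$ and a maximizer $(y,z)$ of \eqref{eq-sigma}, with value $\sigma=\sigma(t)$ and supports $S\subseteq V_1$ and $R\subseteq V_2$.
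Define
\[
x=\frac{\sigma y}{z(V_2)},\qquad w=\frac{\sigma z}{y(V_1)},\qquad a=x(V_1),\qquad b=w(V_2).
\]
If $(y,z)=(e_A,e_B)$ for a maximum pair, then $x=\one_A$ and $w=\one_B$.
In general, $x$ and $w$ behave like fractional sets of sizes $a$ and $b$.

\begin{lemma}\label{lem-first}
For all $i\in V_1$ and $j\in V_2$,
\begin{equation}\label{eq-first}
x_i=\left(1-\frac tb\,w(N(i))\right)_+,\qquad w_j=\left(1-\frac ta\,x(N(j))\right)_+ .
\end{equation}
In particular, the entries of $x$ and $w$ lie in $[0,1]$.
Moreover, with $d_i=|N(i)\cap R|$,
\begin{equation}\label{eq-sum}
\sigma^2=ab=x^TH\one_R=\sum_{i\in S}x_i\left(|R|-td_i\right).
\end{equation}
\end{lemma}

\begin{proof}
Since $\sigma>0$, the vector $(Hz)_+$ is nonzero.
Every nonnegative unit vector $v$ satisfies $v^THz\le v^T(Hz)_+\le\|(Hz)_+\|$, and equality holds throughout if and only if $v$ is a multiple of $(Hz)_+$.
Hence $\sigma y=(Hz)_+$, and likewise $\sigma z=(H^Ty)_+$.
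Dividing by $z(V_2)$ and $y(V_1)$ gives \eqref{eq-first}, because $w/b=z/z(V_2)$ and $x/a=y/y(V_1)$.
The identity $ab=\sigma^2$ holds by definition.
Finally, $aw_j=(H^Tx)_j$ for $j\in R$, and summing over $R$ gives $ab=x^TH\one_R$.
\end{proof}

Identity \eqref{eq-sum} fixes a weighted average of the degrees $d_i$, and so it controls the lowest ones.
Number the vertices of $S$ so that $d_1\le d_2\le\cdots$.
For an integer $0\le k\le|S|$, let $c(k)$ be the number of vertices of $R$ with no neighbor among the first $k$ vertices of $S$, so that $kc(k)\le g$.
Extend $c$ to $[0,|S|]$ by linear interpolation, and note that $a\le|S|$.

\begin{lemma}\label{lem-degree}
We have $b\le c(\min(a,t))$.
If $\sigma^2>g$, then $a>\lfloor t\rfloor$.
\end{lemma}

\begin{proof}
Let $D(k)=d_1+\dots+d_k$, again interpolated linearly, and let $F(\theta)=\theta|R|-tD(\theta)$.
The inequality $c\ge|R|-D$ holds at the integers and hence on $[0,|S|]$.
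Therefore
\begin{equation}\label{eq-F}
F(\theta)\le\theta\left(|R|-D(\theta)\right)\le\theta c(\theta)\qquad\text{for }0\le\theta\le\min(t,|S|).
\end{equation}
For $0<\theta\le a$, the vector $v=\theta x/a$ has entries in $[0,1]$ with sum $\theta$, and thus $\sum_iv_id_i\ge D(\theta)$.
Multiplying \eqref{eq-sum} by $\theta/a$ then gives $\theta b\le F(\theta)$.
With $\theta=\min(a,t)$, this and \eqref{eq-F} prove the first statement.

Suppose that $a\le\lfloor t\rfloor$.
Then \eqref{eq-F} applies at the integers $\lfloor a\rfloor$ and $\lceil a\rceil$ and shows that $F\le g$ at both.
As $F$ is affine between them, $\sigma^2=ab\le F(a)\le g$.
\end{proof}

The next lemma compares $\sigma^2$ with the product of a pair inside the supports.

\begin{lemma}\label{lem-pair}
Let $A\subseteq S$ and $B\subseteq R$ be nonempty.
Suppose that every vertex of $R\setminus B$ has a neighbor in $A$, and that every vertex of $S\setminus A$ has at least $\ell$ neighbors in $B$.
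Then $\xi=x(A)/a$ and $\omega=w(B)/b$ satisfy
\begin{equation}\label{eq-pair}
a\xi\le|A|-t(1-\omega),\qquad b\omega\le|B|-\ell t(1-\xi).
\end{equation}
If moreover $|A|\le t$ and $|B|\le\ell t$, then $\sigma^2\le|A||B|$.
\end{lemma}

\begin{proof}
Summing \eqref{eq-first} over $B\subseteq R$ gives
\[
w(B)=|B|-\frac ta\sum_{i\in S}x_i|N(i)\cap B|\le|B|-\frac{\ell t}a\left(a-x(A)\right).
\]
This is the second inequality of \eqref{eq-pair}, and the first follows in the same way by summing over $A$.
We have $\xi,\omega\in(0,1]$.
Under the additional hypotheses, \eqref{eq-pair} therefore implies $a\xi\le|A|\omega$ and $b\omega\le|B|\xi$.
Multiplying these two inequalities gives $ab\le|A||B|$.
\end{proof}

\subsection{The Threshold}\label{sec-threshold}

On a perfect matching with $s+s$ vertices, the uniform vectors have value $s-t$, while $g=\lfloor s^2/4\rfloor$.
Part (ii) below says that, for $t$ near $\frac s2$, no graph with a comparable value of $g$ does worse.
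Put $\tau_3=\frac32$, $\tau_4=\frac74$ and $\tau_s=\frac12(s-1)$ for $s\ge5$.

\begin{proposition}\label{prp-value}
\leavevmode
\begin{enumerate}
\item[(i)] If $t\ge1$ is an integer, then $\sigma(t)\le\max(\sqrt g,\,g/t)$.
\item[(ii)] If $s\ge3$ is an integer with $g<\lfloor(s+1)^2/4\rfloor$, and $\tau_s\le t\le\frac s2$, then $\sigma(t)\le\max(\sqrt g,\,s-t)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use the notation of Section~\ref{sec-fractional}.
After exchanging the sides if necessary, $a\le\sigma\le b$.
We may assume that $\sigma^2>g$, and then $a>\lfloor t\rfloor$ by Lemma~\ref{lem-degree}.
In (i), the same lemma gives $\sigma\le b\le c(t)\le g/t$.

For (ii), suppose that also $\sigma>s-t$.
Let $k=\lceil s/2\rceil\ge2$ and $\theta=\min(a,t)$.
Since $k-1\le t\le k$ and $a>k-1$, we have $|S|\ge k$ and $\theta\in[k-1,k]$.
Both $b+t\ge\sigma+t>s$ and $b+a\ge2\sigma>2(s-t)\ge s$ hold, so Lemma~\ref{lem-degree} gives
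\[
c(\theta)+\theta\ge b+\theta>s .
\]
On the other hand, $k(s+1-k)=\lfloor(s+1)^2/4\rfloor>g$, and hence
\begin{equation}\label{eq-common}
\text{any $k$ vertices of $S$ have at most $s-k$ common non-neighbors in $R$.}
\end{equation}
In particular, $c(k)+k\le s$.
As $c$ is affine on $[k-1,k]$, we must have $c(k-1)+k-1>s$, that is, $c(k-1)\ge s-k+2$.

Let $A$ consist of the first $k-1$ vertices of $S$, let $B$ be the set of their common non-neighbors in $R$, and put $\ell=|B|-(s-k)\ge2$.
Every vertex of $R\setminus B$ has a neighbor in $A$.
By \eqref{eq-common}, every vertex of $S\setminus A$ has at least $\ell$ neighbors in $B$.
We have $|A|\le t$, and the condition $|B|\le\ell t$ of Lemma~\ref{lem-pair} reads
\[
\ell(t-1)\ge s-k .
\]
It holds for $s\ge5$, where $\ell(t-1)\ge s-3$ and $k\ge3$.
It holds for $s=3$, where $\ell(t-1)\ge1=s-k$.
It also holds for $s=4$ and $\ell\ge3$, where $\ell(t-1)\ge\frac94>s-k$.
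In these cases Lemma~\ref{lem-pair} gives $\sigma^2\le|A||B|\le g$, a contradiction.

In the remaining case $s=4$ and $\ell=2$, so that $|A|=1$, $|B|=4$, $\frac74\le t\le2$ and $\sigma>4-t\ge2$.
Eliminating $\omega$ from \eqref{eq-pair} shows that the affine function
\[
f(r)=b(r+t-1)-t\left(4-2t+\frac{2tr}a\right)
\]
is nonpositive at $r=x(A)\in[0,1]$.
However, $f(0)=b(t-1)-t(4-2t)>\frac32-1>0$.
Since $a\le\sigma$ and $\sigma^2>4\ge2t$, we also have
\[
\frac{f(1)}t=\frac{\sigma^2-2t}a-(4-2t)\ge\sigma-\frac{2t}\sigma-(4-2t)>(4-t)-t-(4-2t)=0 .
\]
Thus $f>0$ on $[0,1]$, which is again a contradiction.
\end{proof}

\begin{theorem}\label{thm-main}
Let $G$ be bipartite with $g=g(G)\ge1$, and let $\gamma\ge\Gamma(g)$.
Then $\gamma$ is exact, that is,
\[
\max_{u\ge0,\ \|u\|=1}u^T(C-\gamma W)u=\tfrac12\sqrt g .
\]
If $\gamma>\Gamma(g)$, the maximum is attained precisely at the vectors $\frac1{\sqrt2}(e_A,e_B)$ with $(A,B)$ a maximum pair.
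\end{theorem}

\begin{proof}
By \eqref{eq-sym} and Lemma~\ref{lem-basic}, it is enough to prove $\sigma(t)\le\sqrt g$ for $t=2\Gamma(g)$.
If $g=1$ or $g=k(k-1)$, then $t$ is an integer with $t\ge\sqrt g$, and Proposition~\ref{prp-value}(i) applies.
If $g=3$, we use Proposition~\ref{prp-value}(ii) with $s=3$ and $t=\frac32$, for which $s-t<\sqrt3$.

Otherwise $g\ge4$, and $t=s-\sqrt g$ with $s=\lfloor2\sqrt g\rfloor\ge4$.
We have $g<(s+1)^2/4$.
For odd $s$ the right side is an integer.
For even $s$ its integer part is a product of two consecutive integers, and so differs from $g$.
In both cases $g<\lfloor(s+1)^2/4\rfloor$.
The definition of $s$ gives $\frac12(s-1)<t\le\frac s2$.
If $s=4$, then $g\le5$ and $t\ge4-\sqrt5>\frac74$.
Hence Proposition~\ref{prp-value}(ii) applies, with $s-t=\sqrt g$.
\end{proof}

We have $\Gamma(g)<\frac12(1+\sqrt g)$ for every $g\ge1$, so Theorem~\ref{thm-main} contains the theorem of \cite{EG}, including its description of the maximizers.
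In the last case of \eqref{eq-Gamma}, the difference between the two thresholds lies in $[\frac12,1)$.
Table~\ref{tbl-small} lists the first values and shows that $\Gamma$ is not monotone.

\begin{table}[ht]
\centering\small
\caption{The optimal threshold and the threshold of \cite{EG}, to two decimals.}\label{tbl-small}
\begin{tabular}{@{}lccccccccc@{}}
\toprule
$g$ & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8 & 9\\
\midrule
$\Gamma(g)$ & 0.50 & 1.00 & 0.75 & 1.00 & 0.88 & 1.50 & 1.18 & 1.09 & 1.50\\
$\frac12(1+\sqrt g)$ & 1.00 & 1.21 & 1.37 & 1.50 & 1.62 & 1.72 & 1.82 & 1.91 & 2.00\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Computable Thresholds}\label{sec-computable}

Suppose that only an upper bound $\hat g\ge g$ is known, such as a semidefinite bound from \cite{EG,LPV}.
Let $k$ be the largest integer with $k(k-1)\le\hat g$.
Then $g<k(k+1)$, so $s=\lfloor2\sqrt g\rfloor$ satisfies $s-\sqrt g\le\frac s2\le k$.
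This gives $\Gamma(g)\le\frac k2$ in the last case of \eqref{eq-Gamma}, and the same inequality is immediate in the other two.
Hence the penalty
\[
\gamma=\frac k2=\frac12\left\lfloor\frac{1+\sqrt{1+4\hat g}}2\right\rfloor
\]
is exact.

\subsection{Sharpness}\label{sec-sharp}

Each case of \eqref{eq-Gamma} has its own extremal graph.
For integers $s\ge2$ and $g\ge s^2/4$, let $M_{s,g}$ be the graph whose bipartite complement is the disjoint union of two parts: $K_{s,s}$ minus a perfect matching, and the star $K_{1,g}$.
A biclique of this complement with both sides nonempty lies in one part, and in the first part it has at most $s$ vertices.
Hence $g(M_{s,g})=g$.

\begin{proposition}\label{prp-sharp}
For every integer $g\ge1$ there is a bipartite graph $G$ with $g(G)=g$ and $\gamma^*(G)=\Gamma(g)$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm-main}, we need a graph with $g(G)=g$ and $\sigma(t)>\sqrt g$ for all $t<2\Gamma(g)$.
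We use the inequality $\sigma(t)\ge\|(He_{V_2})_+\|$, obtained by choosing $y$ proportional to $(He_{V_2})_+$.

For $g=k(k-1)$, take the graph on $k+k$ vertices with one edge.
Its optimal value is $k(k-1)$, and for $t<k$ we get $\sigma(t)^2\ge k(k-1)+\frac1k(k-t)^2>g$.

For $g=3$, take the graph on $2+3$ vertices in which the two vertices of $V_1$ have degrees $0$ and $2$.
Its optimal value is $3$, and for $t<\frac32$ we get $\sigma(t)^2\ge3+\frac13(3-2t)^2>3$.

For all other $g$, take $M_{s,g}$ with $s=\lfloor2\sqrt g\rfloor$.
Its first part induces a perfect matching on $s+s$ vertices.
The uniform vectors on the two sides of this part have value $s-t$, which exceeds $\sqrt g$ for $t<s-\sqrt g$.
\end{proof}

\subsection{A Copositive Formulation}\label{sec-ms}

De Klerk and Pasechnik \cite{dKP} wrote the Motzkin--Straus theorem \cite{MS} as a copositive program in which the diagonal and the edges share one multiplier.
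The threshold of \cite{EG} leads to a similar program for $g$ with the edge multiplier raised by $\frac12$.
This shift can be removed.

\begin{corollary}\label{cor-ms}
Let $\lambda^*=\min\{\lambda : \lambda(I+W)-C\text{ is copositive}\}$.
Then $g=\lfloor4(\lambda^*)^2\rfloor$.
If $g$ is not a product of two consecutive integers, then $\lambda^*=\frac12\sqrt g$.
\end{corollary}

\begin{proof}
The diagonal forces $\lambda\ge0$.
By \eqref{eq-sym}, such a $\lambda$ is feasible if and only if $\sigma(2\lambda)\le2\lambda$, and so $\lambda^*\ge\frac12\sqrt g$.
If $g$ is not of the form $k(k-1)$, then $\Gamma(g)\le\frac12\sqrt g$, and $\frac12\sqrt g$ is feasible by Theorem~\ref{thm-main}.
If $g=k(k-1)$, Proposition~\ref{prp-value}(ii) with $s=2k-1$ and $t=\frac s2$ shows that $\frac s4$ is feasible.
Hence $g\le4(\lambda^*)^2\le g+\frac14$.
\end{proof}

\section{The Smallest Exact Penalty of a Given Graph}\label{sec-two}

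By Proposition~\ref{prp-sharp}, a smaller threshold must use more information than $g$.
For a graph with $E\ne\varnothing$, we have $|V_1||V_2|>g$ and can define
\[
\kappa(G)=\max\left\{\frac{|A||B|-g}{|E(A,B)|} : A\subseteq V_1,\ B\subseteq V_2,\ |A||B|>g\right\}.
\]
This is the least $t$ for which the maximum of $|A||B|-t|E(A,B)|$ over all pairs equals $g$.

\begin{theorem}\label{thm-two}
For every $t>0$,
\begin{equation}\label{eq-cut}
\sigma(t)^2\le\max_{A\subseteq V_1,\ B\subseteq V_2}\left(|A||B|-t|E(A,B)|\right).
\end{equation}
If $E\ne\varnothing$, then $\frac14\kappa(G)<\gamma^*(G)\le\frac12\kappa(G)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem-first}, $\sigma(t)^2=x^TH\one_R$ with $x\in[0,1]^{V_1}$.
A linear function on the cube is maximized at a vertex, so $\sigma(t)^2\le\one_A^TH\one_R$ for some $A\subseteq V_1$.
This proves \eqref{eq-cut}.
For $t=\kappa$ the right side of \eqref{eq-cut} is $g$, and hence $2\gamma^*\le\kappa$.

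For the lower bound, let $(A,B)$ attain $\kappa$, and put $P=|A||B|>g$.
At the penalty $\gamma^*$, the point $(e_A,e_B)$ has value $(P-2\gamma^*|E(A,B)|)/\sqrt P\le\sqrt g$.
Therefore
\[
2\gamma^*\ge\frac{P-\sqrt{gP}}{|E(A,B)|}=\frac{\kappa}{1+\sqrt{g/P}}>\frac\kappa2 . \qedhere
\]
\end{proof}

\begin{proposition}\label{prp-two}
Neither of the constants $\frac14$ and $\frac12$ in Theorem~\ref{thm-two} can be improved.
\end{proposition}

\begin{proof}
For $k\ge2$, the graph on $k+k$ vertices with one edge has $\kappa=k$, and $\gamma^*=\frac k2$ by the proof of Proposition~\ref{prp-sharp}.

Now consider $M_{s,g}$ with $s\ge4$ and $g=s^2-2s$.
Its first part shows that $\kappa\ge(s^2-g)/s=2$.
Let $t=s-\sqrt g$, which lies in $(1,2]$.
The entries of $H$ between the two parts are negative.
Hence $H$ is entrywise at most the block diagonal matrix whose blocks are the $s\times s$ matrix $J-tI$ and an all-ones row of length $g$.
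These blocks have spectral norms $\max(s-t,t)=\sqrt g$ and $\sqrt g$, so $\sigma(t)\le\sqrt g$.
Thus $\gamma^*/\kappa\le\frac14(s-\sqrt{s^2-2s})$, which tends to $\frac14$.
\end{proof}

\begin{remark}
The graphs $M_{s,s^2-2s}$ have $\gamma^*\le1$, while their induced perfect matchings have $\gamma^*\ge\frac s4$.
A threshold that is also valid on all induced subgraphs therefore cannot be within a constant factor of $\gamma^*$ on every graph.
\end{remark}

\section{Random Graphs}\label{sec-random}

Fix $0<p<1$, and put $q=1-p$ and $\nu=\max\{kq^k : k=1,2,\dots\}$.
Let $G_m$ be the random graph on $m+m$ vertices whose edges are present independently with probability $p$.
Let $\beta_1,\beta_2,\dots$ be independent Bernoulli variables with mean $p$.
For a nonnegative vector $v$ of any finite length, put
\[
\Phi_t(v)=\Ex\left[\Big(\sum_iv_i(1-t\beta_i)\Big)_+^2\right],
\]
which is nonincreasing in $t$.
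Define
\[
t_p=\inf\left\{t\ge1/p : \Phi_t(v)\le\nu\|v\|^2\text{ for all }v\ge0\right\}.
\]

\begin{theorem}\label{thm-random}
Almost surely, $\gamma^*(G_m)\to\frac12t_p$ as $m\to\infty$.
This limit lies between $\frac1{2p}$ and $\frac2p$, and it equals $\frac1{2p}$ for $p\ge\frac12$.
\end{theorem}

Randomness enters only through the following properties, which are proved in Appendix~\ref{sec-appendix}.

\begin{lemma}\label{lem-random}
Almost surely, the following statements hold as $m\to\infty$, also with the sides exchanged.
\begin{enumerate}
\item[(i)] For each fixed $L$, uniformly over $A'\subseteq A\subseteq V_1$ with $|A|\le L$, the number of $j\in V_2$ with $N(j)\cap A=A'$ is $(p^{|A'|}q^{|A\setminus A'|}+o(1))m$.
\item[(ii)] $\|U-pJ\|_2=O(\sqrt m)$.
\item[(iii)] For each $p'<p$ there is an integer $L\ge1$ such that, for large $m$, all pairs with $|A|,|B|\ge L$ and $|A||B|\ge qm/8$ satisfy $|E(A,B)|>p'|A||B|$.
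\item[(iv)] $g=(\nu+o(1))m$. In particular, $g\ge qm/2$ for large $m$.
\end{enumerate}
\end{lemma}

The proof of the theorem shows that, above $t_p$, the smaller side of the fractional pair has bounded size and is nearly integral.
The first-order conditions then force the supports to be biindependent.

\begin{proof}[Proof of Theorem~\ref{thm-random}]
Fix a sequence $(G_m)$ with properties (i)--(iv).

\emph{Step 1: penalties below the limit are not exact.}
If $t<1/p$, then by (ii) the point $(e_{V_1},e_{V_2})$ has value $(1-tp)m+O(\sqrt m)$, which exceeds $\sqrt g$ for large $m$.
If $1/p\le t<t_p$, choose a unit vector $v\ge0$ with $\Phi_t(v)>\nu$, and extend it by zeros to $V_1$.
By (i) and (iv),
\[
\sigma(t)^2\ge\|(H^Tv)_+\|^2=(\Phi_t(v)+o(1))m>g
\]
for large $m$.
Hence $\liminf2\gamma^*\ge t_p$.
Lemma~\ref{lem-kappa} shows that $\kappa\le4/p$ for large $m$, and so $t_p\le4/p$ by Theorem~\ref{thm-two}.

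\emph{Step 2: the smaller side is bounded.}
Fix $t>t_p$.
For each $m$ take a maximizer, with the notation of Section~\ref{sec-fractional} and with the sides named so that $a\le b$.
Let $L$ be given by (iii) for $p'=1/t<p$.
We claim that $a<L$ for large $m$.

Suppose that $a\ge L$, and let $k=\lfloor a\rfloor$ and $l=\lfloor b\rfloor$.
By \eqref{eq-first}, $w(N(i))<b/t$ for $i\in S$, and thus $x^TUw\le ab/t$.
The vectors $kx/a$ and $lw/b$ have entries in $[0,1]$ and integer sums $k$ and $l$.
They are therefore convex combinations of indicator vectors of $k$-sets and of $l$-sets.
By averaging, some pair with $|A|=k$ and $|B|=l$ has $|E(A,B)|\le kl/t$.
Since $kl\ge ab/4\ge g/4\ge qm/8$, this contradicts (iii).

For later use, note that $\|x\|=\sigma/z(V_2)\ge\sqrt{g/m}$.
Thus, for large $m$,
\begin{equation}\label{eq-norm}
q/2\le\|x\|^2\le a<L .
\end{equation}

\emph{Step 3: the value is asymptotically exact.}
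Fix $\varepsilon>0$ and write $x=x'+x''$, where $x'$ keeps the entries of $x$ that are at least $\varepsilon$.
Then $x'$ has at most $L/\varepsilon$ nonzero entries, and $\|x''\|^2\le\varepsilon L$.
By (i) and $t>t_p$,
\[
\|(H^Tx')_+\|^2=(\Phi_t(x')+o(1))m\le(\nu\|x\|^2+o(1))m .
\]
Since $tp>1$, we have $H^Tx''\le-t(U-pJ)^Tx''$ entrywise.
The identity $\sigma z=(H^Ty)_+$ from the proof of Lemma~\ref{lem-first} now gives
\[
\sigma\|x\|=\|(H^Tx)_+\|\le\|(H^Tx')_+\|+t\|U-pJ\|_2\sqrt{\varepsilon L}.
\]
By (ii) and \eqref{eq-norm}, $\limsup\sigma/\sqrt m\le\sqrt\nu+O(\sqrt\varepsilon)$.
Letting $\varepsilon\to0$ and using $\sigma\ge\sqrt g$, we obtain
\begin{equation}\label{eq-asymptotic}
\sigma(t)=(\sqrt\nu+o(1))\sqrt m\qquad\text{for every fixed }t>t_p .
\end{equation}

\emph{Step 4: the value is exact.}
Assume now that $t>t_p$ is not an integer, and fix $t'\in(t_p,t)$.
Evaluating our maximizer at $t'$ gives $\sigma(t')\ge\sigma(t)+(t-t')y^TUz$.
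Hence $y^TUz=o(\sqrt m)$ by \eqref{eq-asymptotic}.
From \eqref{eq-first} and \eqref{eq-norm},
\[
\sum_ix_i(1-x_i)=\frac tb\,x^TUw=\frac{t\|x\|^2}\sigma\,y^TUz=o(1).
\]
With $A=\{i : x_i\ge\frac12\}$ and $k=|A|$, it follows that $\|x-\one_A\|_1=o(1)$.
By \eqref{eq-norm}, $1\le k\le2L$ for large $m$.
Therefore \eqref{eq-first} gives, uniformly in $j\in V_2$,
\begin{equation}\label{eq-w}
w_j=\left(1-\frac tk\,|N(j)\cap A|+o(1)\right)_+ .
\end{equation}

Suppose that $k>t$ for infinitely many $m$, and for these $m$ pick $i\in A$.
By (i), a fraction of $V_2$ bounded away from zero satisfies $N(j)\cap A=\{i\}$.
By \eqref{eq-w}, these vertices have $w_j\ge1-t/\lceil t\rceil-o(1)$.
As $b\le m$, the quantity $1-x_i=t\,w(N(i))/b$ is bounded away from zero, which contradicts $\|x-\one_A\|_1=o(1)$.

Hence $k\le\lfloor t\rfloor<t$ for large $m$.
By \eqref{eq-w}, $R$ is then exactly the set of common non-neighbors of $A$, and $w_j=1-o(1)$ on $R$.
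Property (i) gives $b=(q^k+o(1))m$ and $w(N(i))=(pq^k+o(1))m$, uniformly in $i\notin A$.
For these $i$ we get $x_i=(1-tp+o(1))_+=0$.
So $S=A$, the supports are biindependent, and $\sigma(t)=\sqrt g$ by Lemma~\ref{lem-basic}.
Letting $t$ decrease to $t_p$ shows that $\limsup2\gamma^*\le t_p$.

\emph{Step 5: the limit for $p\ge\frac12$.}
Let $\zeta_1,\zeta_2,\dots$ be independent, with the values $1$, $0$, $-1$ taken with probabilities $q$, $1-2q$, $q$.
Realize $\beta_i$ as the indicator of $\zeta_i\ne1$, so that $\Ex[\zeta_i\mid\beta_i]=1-\beta_i/p$.
By Jensen's inequality and the symmetry of $\sum_iv_i\zeta_i$,
\[
\Phi_{1/p}(v)\le\Ex\left[\Big(\sum_iv_i\zeta_i\Big)_+^2\right]=\frac12\,\Ex\left[\Big(\sum_iv_i\zeta_i\Big)^2\right]=q\|v\|^2\le\nu\|v\|^2 .
\]
Hence $t_p=1/p$.
\end{proof}

\section{Conclusions}\label{sec-conclusion}

The least penalty that is exact on all graphs with optimal value $g$ is $\Gamma(g)$.
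For most values of $g$, the obstruction to a smaller penalty is an induced perfect matching.
On a given graph, the smallest exact penalty agrees up to a factor of two with that of the $0/1$ program.
On random graphs with a fixed edge probability it stays bounded, far below every threshold that depends on $g$ alone.

These results concern the optimal value and the global maximizers.
Emine and Ghaddar also describe the local maximizers at their threshold, and we make no such claim for our smaller penalties.
The parameter $\kappa$ is defined by an optimization over all pairs, and we give no efficient way to compute it.

We leave two questions open.
The first is to find a closed form for $t_p$ when $p<\frac12$.
The second is whether a local ascent with a penalty just above $\frac12t_p$ finds a maximum pair of a random graph with high probability.

\appendix

\section{Estimates for Random Graphs}\label{sec-appendix}

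\begin{proof}[Proof of Lemma~\ref{lem-random}]
All failure probabilities below are summable in $m$.
Only countably many parameter values are needed, since it suffices to prove (iii) for rational $p'$.
The Borel--Cantelli lemma therefore gives the almost sure statements.

(i) Each count is binomial with $m$ trials.
By Hoeffding's inequality, it deviates from its mean by more than $m^{2/3}$ with probability at most $2\exp(-2m^{1/3})$.
There are $O(m^L)$ counts.

(ii) There is an absolute constant $K$ such that an $m\times m$ matrix with independent centered entries in $[-1,1]$ has spectral norm at most $K\sqrt m$ with probability at least $1-2\eu^{-m}$ \cite[Theorem 4.4.5]{Vershynin}.

(iii) Let $\delta=p-p'$, and choose $L$ so that $2\ln(8\eu k/q)\le\delta^2k$ for all $k\ge L$.
Fix sizes $L\le k\le l\le m$ with $kl\ge qm/8$.
Since $r\mapsto(\eu m/r)^r$ increases on $(0,m]$, the number of pairs with $|A|=k$ and $|B|=l$ is at most
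\[
(\eu m/l)^{2l}\le(8\eu k/q)^{2l}\le\exp(\delta^2kl).
\]
By Hoeffding's inequality, each of them has at most $p'kl$ edges with probability at most $\exp(-2\delta^2kl)$.
Summing over the sizes and over both orders of the sides, the failure probability is at most $2m^2\exp(-\delta^2qm/8)$.

(iv) By (i), a set of bounded size $k$ has $(q^k+o(1))m$ common non-neighbors.
This gives $g\ge(\nu-o(1))m$, where $\nu\ge q$.
By (iii) with $p'=0$, a maximum pair then has a side of bounded size, and (i) gives $g\le(\nu+o(1))m$.
\end{proof}

\begin{lemma}\label{lem-kappa}
If $(G_m)$ has the properties of Lemma~\ref{lem-random}, then $\kappa(G_m)\le4/p$ for large $m$.
\end{lemma}

\begin{proof}
Let $t=4/p$, and suppose that $|A||B|-t|E(A,B)|>g$ for some pair.
We may assume that $k=|A|\le|B|$.
This pair has $|A||B|>g$ and $|E(A,B)|<\frac p4|A||B|$, so for large $m$ property (iii) bounds $k$ by a constant.
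Moreover,
\begin{equation}\label{eq-columns}
g<\sum_{j\in V_2}\left(k-t|N(j)\cap A|\right)_+ .
\end{equation}
If $k\le t$, only the common non-neighbors of $A$ contribute, and the sum is at most $g$.
Hence $k>t$.
By (i), the sum equals $(\Ex(k-tX)_++o(1))m$, where $X$ is binomial with parameters $k$ and $p$.

We apply the inequality $r_+\le\eu^{\lambda r-1}/\lambda$ with $r=k/t-X$ and $\lambda=\ln(4/q)>1$.
It gives
\[
\Ex(k-tX)_+\le\frac t\eu\,\rho^{k/t},\qquad\text{where}\quad\rho=\eu^\lambda(q+p\eu^{-\lambda})^t=4q^{t-1}\left(1+\frac p4\right)^t .
\]
Here $(1+p/4)^t\le\eu$, and $q^{t-2}\le\eu^{-4}$ because $-\ln q\ge2p/(2-p)$.
Thus $\rho\le4q\eu^{-3}<1$, and since $k>t$,
\[
\Ex(k-tX)_+\le\frac{16}{\eu^3}\cdot\frac q{\eu p}<\frac q{\eu p}.
\]

It remains to compare this bound with $\nu$.
Let $h=\lfloor1/p\rfloor$.
The function $r\mapsto r(1-r)^{h-1}$ increases on $[0,\frac1h]$, and $\frac1{h+1}<p\le\frac1h$.
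Hence $hpq^{h-1}\ge(h/(h+1))^h>1/\eu$, and so $\nu\ge hq^h>q/(\eu p)$.
By (iv), this contradicts \eqref{eq-columns} for large $m$.
\end{proof}

\end{document}
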